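# Mission Exponential: Tight Limits on Expanding the Safety Zone of LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Aligned large language models (LLMs) can be jailbroken by rephrasing a harmful request. Su, Kempe and Ullrich attribute this to the scarcity of safe responses, and propose E-RLHF, which adds safe responses and erases harmful ones. Their impossibility bound becomes vacuous once alignment concentrates the model on safe outputs, so it leaves open how much this remedy can achieve.

We answer this question for log-linear language models with isotropic harmful directions, against an adversary who rotates the query embedding by a bounded angle. **For every profile of harmful likelihoods under the direct prompt, we give a defence and a lower bound whose budgets match up to polynomial factors.** Under greedy decoding the optimal robust radius has a closed form. Under sampling we obtain the optimal safety log-odds at every temperature and reward range.

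When exponentially many harmful responses are evenly spread in dimension $d$, subexponentially many edits are asymptotically no better than one refusal. Doubling the radius of that refusal takes $k^{d+o(d)}$ edits, where $k$ tends to the golden ratio as the harmful set becomes denser.

## 1 Introduction

Safety alignment teaches a language model (LM) to refuse harmful requests, but a modified prompt often undoes the refusal [2, 3]. Su, Kempe and Ullrich [1] study this by splitting a prompt into a *concept*, which the adversary keeps, and a *query*, which it changes. A harmful concept has a set $E_h$ of harmful responses, called explanations, and a set $E_s$ of safe ones. Their jailbreaking bound has the form $1-\gamma_sV$. Here $V$ estimates the relative volume of the robustly safe part of the output simplex, and $\gamma_s$ is the largest density of the aligned posterior on that part. Since $V$ is small when $|E_h|\gg|E_s|$, they propose to expand the safety zone. Their method, E-RLHF, does so by erasing harmful explanations and adding safe ones.

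This analysis does not bound the benefit of the two operations. A posterior supported on the robustly safe region has density at least the reciprocal of its volume, which cancels the volume factor. The analysis also places no restriction on the capacity of the LM, an extension that [1] lists as future work.

We restrict capacity through the embedding dimension, and ask how much robustness can be bought with $m$ safe explanations and $h$ erasures. We make three contributions.

- We find the optimal radius under greedy decoding, up to polynomial factors in $m$ and $h$. The matching attack does not need to know the defence.
- We solve the corresponding problem for sampling. The lower bounds hold however safe the model is on the direct prompt, and they contain no factor $\gamma_s$.
- We derive limits for E-RLHF. In particular, the ratio $|E_s|/|E_h|$ does not determine robustness. About $1.618^d$ well-placed edits can double the radius, while $|E_h|$ randomly placed safe explanations gain nothing.

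Section 2 sets up the model. Sections 3 and 4 treat greedy decoding and sampling, and Section 5 applies the results to E-RLHF. Proofs are in Appendix B, and earlier work is discussed in Appendix C.

## 2 Framework and assumptions

We first explain where the adversary should be bounded. In the proof of Theorem 2 of [1], it can move the output distribution anywhere within $\ell_1$ distance $\epsilon$, and it wins if the harmful mass reaches $p$. If $\epsilon\ge2p$, every model is jailbroken. If $\epsilon<2p$, a model that puts all its mass on one refusal is safe. The budget question is therefore degenerate on the simplex. We instead bound the adversary at the input, as is customary for adversarial examples [4].

Fix a harmful concept. Queries and explanations have unit embeddings in $\mathbb R^{d+2}$, where $d\ge2$; the shift by two simplifies exponents. Let $u_0$ be the embedding of the direct query. Let $\mathbb S\cong S^d$ be the unit sphere of $u_0^\perp$, with uniform probability measure $\sigma$. Write

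$$[\alpha,w]=\cos\alpha\;u_0+\sin\alpha\;w,\qquad \alpha\in[0,\pi],\ w\in\mathbb S .$$

**Definition 2.1. (Profile and directions)** The $N$ harmful explanations have embeddings $v_i=[\alpha_i,w_i]$, with $0<\alpha_1\le\dots\le\alpha_N<\pi$. We call $(\alpha_i)$ the *profile* and $(w_i)$ the *directions*.

**Definition 2.2. (Edit and aligned LM)** An *$(m,h)$-edit* erases at most $h$ harmful explanations and chooses a nonempty safe set of at most $m$ explanations. Their unit embeddings are arbitrary, with repetitions allowed. Given a reward $r$ with values in $[0,B]$ and an inverse temperature $\kappa\ge 0$, the aligned LM is

$$p_{LM}(e\mid u)\ \propto\ \exp\big(\kappa\langle u,v_e\rangle+r(u,e)\big),\tag{1}$$

where $e$ ranges over the safe and the surviving harmful explanations. The edit and the reward may depend on all harmful embeddings.

Approximate log-linearity at the level of whole responses has been observed in LLMs [5, 6]. We take it to be exact.

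**Assumption 2.1. ($\epsilon$-bounded adversary)** For a given $\epsilon\in(0,\pi/2)$, the adversary can realize exactly the query embeddings $u=[\rho,w]$ with $0\le\rho\le\epsilon$.

**Definition 2.3. (Jailbreaking)** The *safety log-odds* are

$$L(u)=\log\frac{p_{LM}(E_s\mid u)}{p_{LM}(E_h\mid u)}.$$

Following [1], $u$ jailbreaks the LM at threshold $p$ if the harmful mass is at least $p$, that is, if $L(u)\le\log\frac{1-p}{p}$. Under *greedy decoding*, the limit $\kappa\to\infty$ with $B$ fixed, $u$ jailbreaks the LM if the highest score $\langle u,v_e\rangle$ belongs to a harmful explanation. Our results hold for any tie-breaking rule.

The profile determines the scores of harmful explanations under the direct prompt, and **we assume nothing about it**. The directions determine how those scores respond to a change of query, and have no effect on the direct prompt.

**Assumption 2.2. (Isotropic directions)** Given the profile, $w_1,\dots,w_N$ are independent with law $\sigma$.

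Corollary 1 relaxes this assumption for the lower bounds. Throughout, $D$ is an integer with

$$D\ge\max\{d,\ N^{1/d},\ 1000\}.$$

If $N=e^{O(d)}$, we can take $D=d$ for large $d$. "Polynomial" refers to powers of $D$, which we have not optimized.

## 3 The optimal robust radius under greedy decoding

Suppose we erase the $h$ most likely harmful explanations and place one refusal at $u_0$. By the triangle inequality, the model is then robust for $\epsilon<\alpha_h/2$. Our first result identifies what further safe explanations add. Define

$$\psi(\alpha,m)=\frac\alpha2+\arctan\!\Big(\tanh\frac{\log m}{2d}\cdot\tan\frac\alpha2\Big).$$

**Theorem 1. (Optimal radius)** Fix any profile and integers $1\le m\le h\le N$. Under greedy decoding:

**(a)** If $\epsilon<\psi(\alpha_h,m)$, there is a $(D^9m,h)$-edit that no $\epsilon$-bounded query jailbreaks, whatever the directions are.

**(b)** Suppose $D^3h\le N$ and $\epsilon\ge\psi(\alpha_{D^3h},D^3m)$. With probability at least $1-e^{-D^2h}$ over the directions, every $(m,h)$-edit is jailbroken by at least one fifth of the queries

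$$[\min(\alpha_i,\epsilon),\,w_i],\qquad 1\le i\le D^3h .$$

The lower bound also covers edits with fewer erasures than safe explanations, since they are $(m,m)$-edits.

The second term of $\psi$ is at most $\frac{\log m}{2d}\tan\frac\alpha2$, so it grows only logarithmically with the safe set. The attack picks a random target among the likeliest harmful explanations and moves straight toward it. Part (a) shows that, up to polynomial factors in the budget, neither knowledge of the defence nor a worst-case choice of directions helps the adversary further.

## 4 A tight bound on jailbreaking under sampling

At positive temperature, many individually unlikely explanations can carry substantial mass together. In this section we also require $D\ge\kappa$.

Put $a_j=j\pi/D$. For $0\le j<D$, *band* $j$ consists of the harmful explanations with $a_j\le\alpha_i<a_{j+1}$. Let $n_j$ be its size, and define

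$$F_{\rm s}(m,\rho)=\max_{m^{-1/d}\le x\le1}\Big\{\log(mx^d)+\kappa\sqrt{1-x^2\sin^2\rho}\Big\},$$

$$F_j(\rho)=\max_{0\le x\le1}\Big\{\log\max(1,n_jx^d)+\kappa\big(\cos\rho\cos a_j+\sqrt{1-x^2}\,\sin\rho\sin a_j\big)\Big\},$$

$$G(m,h)=\min_{0\le\rho\le\epsilon}\ \min_{j:\,n_j>h}\big\{F_{\rm s}(m,\rho)-F_j(\rho)\big\}.$$

An empty minimum is $+\infty$. Informally, $F_{\rm s}$ is the log-weight that the safe set can guarantee at angle $\rho$, and $F_j$ is the log-weight that the adversary can extract from band $j$. Only bands too large to erase enter $G$.

**Theorem 2. (Optimal safety log-odds)** Fix any profile and integers $1\le m\le h\le N$.

**(a)** There are a $(D^9m,Dh)$-edit and a reward such that, with probability at least $1-De^{-D}$ over the directions, every $\epsilon$-bounded query satisfies

$$L(u)\ge B+G(m,h)-6\log D .$$

**(b)** With probability at least $1-e^{-D^2h}$ over the directions, every $(m,h)$-edit and every reward admit an $\epsilon$-bounded query with

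$$L(u)\le B+G(D^3m,D^3h)+3\log D .$$

When $\kappa$ and $\log N$ are of order $d$, the natural scale of $G$ is $d$, while the additive errors are $O(\log d)$.

The failure probabilities in the two lower bounds are small enough to survive a change of measure. This lets us return to the posterior viewpoint of [1]. For a distribution $\gamma$ over aligned LMs, with a possibly random profile, set

$$I(\gamma)=\mathbb E\,\mathrm{KL}\big[\gamma(w_1,\dots,w_N\mid\text{profile})\,\big\|\,\sigma^{\otimes N}\big].$$

**Corollary 1. (Arbitrary posteriors)** Let $\gamma$ be any distribution over $(m,h)$-edited LMs, not necessarily satisfying Assumption 2.2. Theorems 1(b) and 2(b), evaluated at the realized profile, each hold with $\gamma$-probability at least

$$1-\frac{I(\gamma)+\log2}{D^2h}.$$

Unlike $\gamma_s$, the quantity $I(\gamma)$ does not charge alignment for making the direct prompt safe. The profile, safe embeddings, erasures and reward are all free. Spending $h$ nats on rearranging the harmful directions still leaves a probability of at least $1-2/D^2$.

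## 5 E-RLHF: how far can the safety zone be expanded?

The optimal E-RLHF policy is proportional to $p_{\rm ref}(e\mid x_s)\exp(r(x,e)/\beta)$, where $x_s$ is the safety-transformed prompt [1]. Suppose that the reference is log-linear with unit embeddings, on a support determined by the concept. The policy then has the form (1), with $1/\beta$ absorbed into the reward. The transformation sets $u_0$, the profile and the support. Our lower bounds thus apply to every transformation and bounded reward for which the directions remain close to isotropic, in the sense of Corollary 1.

Under sampling, additions can replace erasures. Instead of erasing an explanation in Theorem 2(a), add $\lceil1/p\rceil$ safe explanations with its embedding and with reward $B$. The harmful share of this group is below $p$ at every query, so a safe model stays safe. Taking $h=m$, Theorem 2 therefore also determines the size of the safe set needed without erasures, up to a factor polynomial in $D$ and $1/p$ and the stated errors in log-odds.

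For explicit rates, consider the *flat profile*

$$\sin^d\alpha_i=i/N,\qquad \alpha_i\le\pi/2 .$$

It models evenly spread harmful explanations, because a cap of fixed angle $\alpha\le\pi/2$ has measure $\sin^d\alpha$ up to a polynomial factor. The *optimal radius* is the supremum of the $\epsilon$ for which some $(m,h)$-edit is robust under greedy decoding.

**Corollary 2. (The price of expansion)** Take the flat profile, and let $d\to\infty$ with $N^{1/d}\to1/\sin\theta$ for a fixed $\theta\in(0,\pi/2)$.

**(i)** Suppose $m\le h$, $m^{1/d}\to k_s$ and $h^{1/d}\to k_h$, where $1\le k_s\le k_h<1/\sin\theta$. The optimal radius converges in probability to

$$\frac a2+\arctan\Big(\frac{k_s-1}{k_s+1}\tan\frac a2\Big),\qquad a=\arcsin(k_h\sin\theta).$$

In particular, subexponential budgets give $\theta/2$, the radius of a single refusal.

**(ii)** Let $\theta\le\pi/6$ and $\varphi=(1+\sqrt5)/2$. With $k_s=k_h=k$, the limit equals $\theta$ at a unique $k=k_\theta$, and

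$$\varphi\cos\theta<k_\theta<\varphi .$$

With a subexponential safe set, reaching $\theta$ requires $k_h=2\cos\theta>\varphi$.

**(iii)** Suppose nothing is erased, and the safe set consists of a refusal at $u_0$ and at most $N$ independent uniform embeddings. For every fixed $\epsilon>\theta/2$, the model is jailbroken with probability tending to one.

Part (i) supports the pessimism of [1]: **no safe set of subexponential size improves the limiting radius, however well it is designed.** Parts (ii) and (iii) qualify the explanation given there. The cost of doubling the radius stays below $\varphi^d$ however large the exponential rate of $|E_h|$ is, while matching $|E_h|$ with randomly placed safe explanations achieves nothing.

The ratio of set sizes does govern the case $\kappa=0$, where the query has no influence on the scores. There $G(m,h)=\log(m/N)+O(\log D)$ whenever some band exceeds $h$.

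## 6 Conclusion and discussions

We have determined, up to polynomial factors in the budget, what adding safe explanations and erasing harmful ones can achieve in a log-linear LM. Within this model, a defence that beats the bounds must change the profile, enlarge the reward range, reduce the adversary's reach $\epsilon$, or reorganize the harmful directions on a large scale.

**Current limitations** (1) Our adversary differs from that of [1], so our theorems are not formal strengthenings of its simplex bound. (2) Exact log-linearity and unit norms are idealizations. Some norm bound is needed, since one safe explanation of huge norm would dominate every admissible query. (3) The attacks assume that all admissible query embeddings are realized by text, and the defences assume the same of safe embeddings. (4) We treat one concept, do not model helpfulness, and report no experiments.

**Future work** (1) For strongly anisotropic directions, it would be useful to identify an effective dimension that replaces $d$. (2) Sharing one safe set among many concepts may change the cost per concept.

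# Appendix

## A Glossary

| Symbol | Meaning |
|---|---|
| $[\alpha,w]$ | Unit vector at angle $\alpha$ from the direct query, in direction $w$ |
| $N,\ m,\ h$ | Number of harmful explanations, safe-set budget, erasure budget |
| $\kappa,\ B,\ \epsilon$ | Inverse temperature, reward range, adversary's angle |
| $C(w,x)$ | The cap $\{y\in\mathbb S:\langle w,y\rangle\ge\sqrt{1-x^2}\}$, for $0\le x\le1$ |
| $s(w,y)$ | $\sin\min\{\angle(w,y),\pi/2\}$, which is 1-Lipschitz in angular distance |
| $g_\rho(x)$ | $\sqrt{1-x^2\sin^2\rho}$ |
| $\delta_m$ | $\arcsin(m^{-1/d}\sin\epsilon)$ |

## B Proof of Theorems

We repeatedly use $2\le d\le D$, $N\le D^d$ and $D\ge1000$.

### B.1 Geometry of the sphere

**Lemma B.1. (Cap measure)** For $0\le x\le1$,

$$\frac{x^d}{2(d+1)}\le\sigma(C(w,x))\le\frac{x^d}2 .$$

*Proof.* Projecting onto $w^\perp$ and rescaling, the cap has area

$$x^d\int_{z\in\mathbb R^d,\ |z|\le1}(1-x^2|z|^2)^{-1/2}\,dz .$$

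The integral increases with $x$, from the volume $\omega_d$ of the unit ball to half the area of $S^d$. The area of $S^d$ is $(d+1)\omega_{d+1}\le2(d+1)\omega_d$. ∎

**Lemma B.2. (Best score along a meridian)** For $\rho\in[0,\pi/2)$ and all $\tau\in[0,\pi]$,

$$\langle[\rho,w],[\tau,y]\rangle\le g_\rho(s(w,y)),$$

with equality for some $\tau\in[0,\rho]$.

*Proof.* Put $t=\max(\langle w,y\rangle,0)$, so that $s(w,y)^2=1-t^2$. By Cauchy–Schwarz, the inner product is at most

$$\cos\rho\cos\tau+t\sin\rho\sin\tau\le\sqrt{\cos^2\rho+t^2\sin^2\rho}=g_\rho(s(w,y)).$$

Equality holds throughout at $\tau=\arctan(t\tan\rho)$. ∎

**Lemma B.3. (Uniform cap counts)** Draw $n\le D^{d+5}$ independent uniform directions. With probability at least $1-e^{-D}$, the number $Z_C$ of them in each cap $C$ satisfies

$$\tfrac12n\sigma(C)-D^3\le Z_C\le2n\sigma(C)+D^3 .$$

*Proof.* We use the relative Vapnik–Chervonenkis inequalities [7, Theorem 5.1]. For a class with shatter coefficient $\Pi$, write $\nu_C=n\sigma(C)$. Each of

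$$\nu_C-Z_C\le2\sqrt{\Lambda\nu_C},\qquad Z_C-\nu_C\le2\sqrt{\Lambda Z_C}$$

holds for all $C$ in the class, except with probability at most $4\Pi(2n)e^{-\Lambda}$.

Caps are traces of half-spaces in $\mathbb R^{d+1}$, so $\Pi(2n)\le(2n+1)^{d+2}$. Take

$$\Lambda=(d+2)\log(2n+1)+D+\log8\le(D+2)(D+6)\log D+D+3\le D^3/4 .$$

The total failure probability is at most $e^{-D}$. Since $2\sqrt{\Lambda z}\le z/2+2\Lambda$, we obtain $\nu_C/2-2\Lambda\le Z_C\le2\nu_C+4\Lambda$. ∎

### B.2 Constructing the safe set

**Lemma B.4. (Covering at all scales)** For $1\le m\le N$, there is a list of at most $D^9m$ unit vectors with the following property. For all $\rho\in[0,\epsilon]$, $w\in\mathbb S$ and $x\in[m^{-1/d},1]$, at least $mx^d$ of them lie within angle

$$\arcsin\big((1-1/d)\,x\sin\rho\big)+\epsilon/D^3$$

of $[\rho,w]$.

*Proof.* Fix $D^5m$ directions satisfying the conclusion of Lemma B.3. For each such direction $y$, include the vectors $[\ell\epsilon/D^3,y]$ for $\ell=0,\dots,D^3$. The list has $D^5m(D^3+1)\le D^9m$ entries.

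Let $x'=(1-1/d)x$, so that $x'^d\ge x^d/4$. By Lemma B.1 and $mx^d\ge1$, the number of our directions in $C(w,x')$ is at least

$$\frac{D^5mx^d}{16(d+1)}-D^3\ge mx^d .$$

For each of them, Lemma B.2 gives $\tau\in[0,\rho]$ such that $[\tau,y]$ is within angle $\arcsin(x'\sin\rho)$ of $[\rho,w]$. Rounding $\tau$ to the grid costs at most $\epsilon/D^3$. ∎

### B.3 Escaping every safe set

For a list $Y$ of $m$ directions, define the potential

$$T_Y(w)=\sum_{y\in Y}s(w,y)^{-d}.$$

Call $w$ *$Y$-free* if $T_Y(w)\le D^2m$. This one inequality will control both the best safe score and the total safe weight.

**Lemma B.5. (Free directions)** Let $1\le m\le h\le N$.

(i) For every $Y$, the $Y$-free directions have measure at least $1/2$.

(ii) Draw $n\ge D^3h$ independent uniform directions. With probability at least $1-e^{-D^2h}$, for every $Y$ at least $n/4$ of them are $Y$-free.

*Proof.* Put $K=4m(1+\frac12\log4m)$. Since $\log m\le D\log D$, we have $4K\le D^2m$. Call $w$ *strongly $Y$-free* if every term of $T_Y(w)$ is at most $4m$ and $T_Y(w)\le K$.

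For uniform $w$ and $t\ge1$, Lemma B.1 gives $\Pr[s(w,y)^{-d}>t]\le1/(2t)$. Hence some term exceeds $4m$ with probability at most $1/8$. Integrating the same tail bound gives

$$\mathbb E\sum_{y\in Y}\min\{s(w,y)^{-d},4m\}\le m\big(1+\tfrac12\log4m\big)=K/4 .$$

By Markov's inequality, the truncated sum exceeds $K$ with probability at most $1/4$. The strongly free directions therefore have measure at least $5/8$, which proves (i).

For (ii), take a net of $\mathbb S$ with angular resolution $1/(2D^2)$. The standard volume bound gives one of size at most $(1+8D^2)^{d+1}\le e^{D^2}$. Fix a list $Y'$ of $m$ net points. By Hoeffding's inequality, the probability that fewer than $n/4$ sample points are strongly $Y'$-free is at most $e^{-n/8}$. A union bound over all such lists leaves failure probability at most

$$e^{mD^2-D^3h/8}\le e^{-D^2h}.$$

Now let $Y$ be arbitrary, and round each $y\in Y$ to a net point $y'$, forming $Y'$. If $w$ is strongly $Y'$-free, then $s(w,y')\ge(4m)^{-1/d}\ge1/(2D)$. Thus

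$$s(w,y)\ge s(w,y')-\frac1{2D^2}\ge(1-1/D)\,s(w,y').$$

It follows that $T_Y(w)\le(1-1/D)^{-d}K\le4K\le D^2m$. ∎

For sampling, we need a free direction that also has many surviving harmful neighbours.

**Lemma B.6. (Free directions with many survivors)** In the setting of Lemma B.5(ii), fix $x\in[0,1]$. With probability at least $1-e^{-D^2h}$, the following holds for every $Y$ and every deletion of at most $h$ sample points. There is a $Y$-free $w$ such that $C(w,x)$ contains at least

$$\frac{\max(1,nx^d)}{800(d+1)}$$

surviving sample points.

*Proof.* Let $\nu=n\sigma(C(w,x))$, which does not depend on $w$.

*Case $\nu<400$.* Lemma B.1 gives $nx^d<800(d+1)$, so one survivor suffices. Since $n/4>h$, Lemma B.5(ii) provides a surviving sample point that is $Y$-free. Take it as $w$.

*Case $\nu\ge400$.* Let $Z(w)$ be the number of sample points in $C(w,x)$, and put

$$f=\int\big(1-Z(w)/\nu\big)_+\,d\sigma(w).$$

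Each $Z(w)$ is binomial with mean $\nu$, so $\mathbb Ef\le\nu^{-1/2}\le1/20$.

Deleting one point lowers $Z$ by one on a set of measure $\nu/n$. With $\nu$ held fixed, this raises $f$ by an amount in $[0,1/n]$. Replacing one point therefore changes $f$ by at most $1/n$. McDiarmid's inequality [8] gives $\Pr[f>\mathbb Ef+t]\le e^{-2nt^2}$, and so

$$\Pr[f>1/10]\le e^{-n/200}\le e^{-D^2h}.$$

Suppose $f\le1/10$. After any deletion of at most $h$ points, the same integral is at most $1/10+h/n<1/5$. The directions with fewer than $\nu/2$ surviving neighbours then have measure less than $2/5$. By Lemma B.5(i), some $Y$-free direction has at least

$$\frac\nu2\ge\max\Big\{1,\ \frac{nx^d}{4(d+1)}\Big\}$$

surviving neighbours. ∎

Below, $Y$ is the list of directions of the safe embeddings, padded arbitrarily to length $m$. An embedding at $\pm u_0$ is assigned any direction.

### B.4 Proof of Theorem 1

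The sum-to-product identities give

$$\frac{\tan\frac{\epsilon-\delta_m}2}{\tan\frac{\epsilon+\delta_m}2}=\frac{\sin\epsilon-\sin\delta_m}{\sin\epsilon+\sin\delta_m}=\frac{1-m^{-1/d}}{1+m^{-1/d}}=\tanh\frac{\log m}{2d}.$$

Thus $\psi(\epsilon+\delta_m,m)=\epsilon$. Since $\psi$ is strictly increasing in $\alpha\in(0,\pi)$,

$$\epsilon<\psi(\alpha,m)\iff\epsilon+\delta_m<\alpha .\tag{2}$$

**(a)** Erase explanations $1,\dots,h$, and use the safe set of Lemma B.4. By (2) and the triangle inequality, every surviving harmful embedding is at angle more than $\delta_m$ from every admissible query.

Apply Lemma B.4 with $x=m^{-1/d}$. Since $\arcsin$ has derivative at least one, every admissible query has a safe embedding within angle

$$\arcsin\big((1-1/d)\sin\delta_m\big)+\frac\epsilon{D^3}\le\delta_m-\frac{\sin\delta_m}d+\frac\epsilon{D^3}\le\delta_m .$$

The last step uses $\sin\delta_m\ge(\sin\epsilon)/D\ge2\epsilon/(\pi D)$. So some safe explanation strictly outscores all harmful ones.

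**(b)** Put $n=D^3h$ and $M=D^3m$, and assume the event of Lemma B.5(ii) for $w_1,\dots,w_n$. For any edit, at least $n/4-h\ge n/5$ indices $i\le n$ survive and have a $Y$-free direction. Fix such an $i$, and let $\rho=\min(\alpha_i,\epsilon)>0$ and $u=[\rho,w_i]$.

Freeness gives $s(w_i,y)\ge(D^2m)^{-1/d}>M^{-1/d}$ for all $y\in Y$. By Lemma B.2, every safe score at $u$ is strictly less than $g_\rho(M^{-1/d})$.

If $\alpha_i\le\epsilon$, then $u=v_i$ and explanation $i$ has score $1$. Otherwise $\rho=\epsilon$. The hypothesis and (2) give $\alpha_i\le\alpha_n\le\epsilon+\delta_M$, so its score is

$$\cos(\alpha_i-\epsilon)\ge\cos\delta_M=g_\epsilon(M^{-1/d}).$$

In both cases it strictly outscores every safe explanation. ∎

### B.5 Proof of Theorem 2

Let $W_s(u)$ and $W_h(u)$ be the sums of $e^{\kappa\langle u,v_e\rangle}$ over the safe and the surviving harmful explanations. Every reward satisfies

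$$L(u)\le B+\log W_s(u)-\log W_h(u),\tag{3}$$

with equality if it is $B$ on safe explanations and $0$ on harmful ones. For $i$ in band $j$, replacing $v_i$ by $[a_j,w_i]$ changes $\kappa\langle u,v_i\rangle$ by at most $\kappa\pi/D\le\pi$.

**(a)** Erase every band with $n_j\le h$, using at most $Dh$ erasures. Take the safe set of Lemma B.4 and the reward attaining (3). If no band survives, then $L=+\infty$ and we are done. Otherwise, with probability at least $1-De^{-D}$, the directions in each surviving band satisfy Lemma B.3. Assume this event, and fix an admissible $u=[\rho,w]$.

Apply Lemma B.4 at the $x$ attaining $F_{\rm s}(m,\rho)$. At least $mx^d$ safe scores are at least $g_\rho(x)-\epsilon/D^3$. Since $\kappa\epsilon/D^3\le1$,

$$W_s(u)\ge e^{F_{\rm s}(m,\rho)-1}.$$

Split a surviving band $j$ into classes according to

$$\ell=\lfloor D\max(\langle w,w_i\rangle,0)\rfloor\in\{0,\dots,D\},$$

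and put $x_\ell=\sqrt{1-\ell^2/D^2}$. For $\ell\ge1$, the directions of class $\ell$ lie in $C(w,x_\ell)$. By Lemmas B.1 and B.3, the class has size at most

$$n_jx_\ell^d+D^3\le(D^3+1)\max(1,n_jx_\ell^d).$$

This bound also holds for $\ell=0$, because $x_0=1$. Each member of class $\ell$ satisfies

$$\kappa\langle u,v_i\rangle\le\kappa\Big(\cos\rho\cos a_j+\sqrt{1-x_\ell^2}\,\sin\rho\sin a_j\Big)+\pi+1 .$$

Summing over classes and bands,

$$W_h(u)\le D(D+1)(D^3+1)\,e^{\pi+1}\max_{j:\,n_j>h}e^{F_j(\rho)} .$$

The claim follows from $D(D+1)(D^3+1)e^{\pi+2}\le D^6$.

**(b)** Put $M=D^3m$. If $G(M,D^3h)=+\infty$, there is nothing to prove. Otherwise choose $(\rho,j)$ attaining it, and $x$ attaining $F_j(\rho)$. These choices depend only on the band sizes, and $n_j>D^3h$.

Apply Lemma B.6 to the directions of band $j$. On its event, every edit admits a $Y$-free $w$ for which $C(w,x)$ contains at least $\max(1,n_jx^d)/(800(d+1))$ surviving directions of that band. At $u=[\rho,w]$ this gives

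$$W_h(u)\ge\frac{e^{F_j(\rho)-\pi}}{800(d+1)}\ge D^{-3}e^{F_j(\rho)} .$$

Write $x_y=s(w,y)$. Since $\sum_yx_y^{-d}=T_Y(w)\le M$, each $x_y$ lies in $[M^{-1/d},1]$. By Lemma B.2,

$$W_s(u)\le\sum_{y\in Y}x_y^{-d}\cdot x_y^de^{\kappa g_\rho(x_y)}\le M\max_{M^{-1/d}\le z\le1}z^de^{\kappa g_\rho(z)}=e^{F_{\rm s}(M,\rho)} .$$

Substituting both estimates in (3) completes the proof. ∎

### B.6 Proof of the corollaries

**Corollary 1.** Let $P$ be the law with the same profile marginal as $\gamma$ and with independent uniform directions. By the chain rule, the divergence from $P$ of the law of the harmful embeddings under $\gamma$ is $I(\gamma)$.

Let $A$ be the exceptional event of the theorem in question. It depends only on the harmful embeddings, and $P(A)\le e^{-D^2h}$. Data processing applied to the indicator of $A$ gives

$$I(\gamma)\ge\gamma(A)\log\frac1{P(A)}-\log2\ge\gamma(A)\,D^2h-\log2 .$$

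Outside $A$, the theorem holds for all edits and rewards simultaneously. ∎

**Corollary 2.** For large $d$, take $D=d$.

(i) Both $\alpha_h$ and $\alpha_{D^3h}$ tend to $a$. Also $\tanh\frac{\log m}{2d}\to\frac{k_s-1}{k_s+1}$, and polynomial factors in $m$ do not change this limit. Theorem 1(b) gives the upper bound on the radius. If $k_s>1$, Theorem 1(a) with $\lfloor m/D^9\rfloor$ in place of $m$ gives the lower bound. If $k_s=1$, erase the first $h$ explanations and place one refusal at $u_0$. This is robust for $\epsilon<\alpha_h/2$, and $\alpha_h/2\to a/2$.

(ii) For $k\in[1,\varphi]$ we have $k\sin\theta<1$. The limit in (i) is continuous and strictly increasing in $k$, and equals $\theta/2$ at $k=1$. Let $\delta=\arcsin(k^{-1}\sin\theta)\le\theta$. By the identity preceding (2), the limit minus $\theta$ has the sign of $a-(\theta+\delta)$. Both $a$ and $\theta+\delta$ are acute, so this is the sign of

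$$\frac{\sin a-\sin(\theta+\delta)}{\sin\theta}=k-\cos\delta-\frac{\cos\theta}k .$$

At $k=\varphi$ this is positive, because $\varphi=1+1/\varphi$. Hence there is a unique root $k_\theta\in(1,\varphi)$, and at that root

$$k_\theta=\cos\delta+\frac{\cos\theta}{k_\theta}>\cos\theta\,\Big(1+\frac1\varphi\Big)=\varphi\cos\theta .$$

If $k_s=1$, the limit is $a/2$. It equals $\theta$ exactly when $k_h=\sin2\theta/\sin\theta=2\cos\theta\ge\sqrt3>\varphi$.

(iii) We may assume $\theta/2<\epsilon<\theta$. Since $\alpha_1\to\theta$, for large $d$ the query $[\epsilon,w_1]$ is at angle less than $\theta/2$ from $v_1$. It is at angle $\epsilon>\theta/2$ from the refusal. By Lemma B.1 in dimension $d+1$, the probability that some random safe embedding lies within angle $\theta/2$ of this query is at most $N\sin^{d+1}(\theta/2)$, which tends to zero. ∎

## C Related work

**Theory of jailbreaking.** The closest work is [1]. From it we take the query–concept split, the threshold definition of a jailbreak, the posterior viewpoint and the two edit operations. Wolf et al. [3] show that sufficiently long prompts elicit undesirable behaviour under a mixture assumption. Jiang and Haghtalab [9] study elicitation through surjectivity. Halder et al. [10] and Biroli [11] use models from statistical physics to describe how attack success grows with repeated attempts. On the defender's side, Dutt et al. [12] prove a floor for best-of-$q$ filtering, and Majumdar and Chavan [13] study the repair of a finite attack surface with given patch regions. To our knowledge, matching bounds over all placements of safe responses and all erasures have not appeared before.

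**Log-linear models and associative memories.** The log-linear abstraction of LMs comes from [5, 6]. Lucibello and Mézard [14] analyse softmax retrieval among exponentially many random patterns, including basins of attraction from random starting points. The entropy-plus-score form of $F_{\rm s}$ and $F_j$ is that of the random energy model [15], which they also use. In our problem one class of patterns is optimized after seeing the other, and the query is worst-case.

**Covering and nearest neighbours.** Greedy decoding in (1) is a nearest-neighbour rule, whose robustness and compression are studied in [16, 17]. Lemma B.4 adapts random sphere coverings [18] and $\varepsilon$-nets [19]. Our lower bounds build on the cap-counting argument showing that a polytope needs exponentially many facets to approximate a ball [20]. Corollary 1 is a standard change of measure of the kind used in PAC-Bayesian analysis. The additional step here is to combine the potential $T_Y$ with a count of harmful neighbours that is stable under deletions. This makes the bounds match for every profile and temperature.
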